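# On Removing the Boundary from the Sample in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard boundary corrections for kernel density estimators restore the interior orders of bias and variance, but they change the distribution of the estimator. We show that the interior distribution itself can be restored. Suppose that the density is positive at a known endpoint and has a second-order Taylor expansion there, and that the bandwidth satisfies $h=O(n^{-1/5})$ and $nh\to\infty$. We construct randomized pseudo-data such that, within a prescribed number of bandwidths of the endpoint, the augmented sample is asymptotically indistinguishable in total variation from a sample with no boundary. The resulting kernel estimator is non-negative. At every boundary point it has the interior asymptotic variance and, if $nh^3\to\infty$, the interior asymptotic bias. This removes both boundary terms from the expansions of Karunamuni and Alberts (2005). We also find the exact order of the smallest error with which a whole sample can be extended across a flat boundary in any dimension. That result assumes a Poisson sample size and a density that is bounded away from zero and Hölder of order $\beta\ne1/2$ near the boundary.

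*Keywords:* Density estimation; Boundary effects; Pseudo-data; Total variation; Deficiency.

*AMS Subject Classification:* Primary 62G07; Secondary 62B15.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $[0,\infty)$. For a symmetric density $K$ on $[-1,1]$ and a bandwidth $h$, the ordinary kernel estimator is

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1.1}$$

Put $\mu_2=\int t^2K(t)\,dt$. At an interior point of a smooth density, the leading terms of its bias and variance are

$$\frac{h^2}2\mu_2f''(x)\qquad\text{and}\qquad\frac{f(x)}{nh}\int K^2.\tag{1.2}$$

Both formulas fail at the boundary points $x=ch$, $0\le c<1$. The main remedies are the following.

(i) Reflection and its linear extensions (Schuster, 1985; Mynbaev and Martins-Filho, 2019).

(ii) Boundary kernels and their non-negative versions (Müller, 1991; Jones, 1993; Jones and Foster, 1996).

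(iii) Local polynomials (Cheng et al., 1997; Cattaneo et al., 2020; Pinkse and Schurter, 2023; Bertin and Klutchnikoff, 2026).

(iv) Transformations and empirical translations (Marron and Ruppert, 1994; Hall and Park, 2002).

(v) Pseudo-data and generalized reflection (Cowling and Hall, 1996; Zhang et al., 1999; Karunamuni and Alberts, 2005; Karunamuni and Zhang, 2008).

Rates of convergence are well understood, and local polynomials attain the minimax rate even on many singular domains. However, each of these methods comes with its own boundary expansions. Karunamuni and Alberts (2005) transform and reflect the data, using a pilot estimate of $d=f'(0)/f(0)$. Their Theorem 2.1 assumes that $f(0)>0$, that $f''$ is continuous near zero, that $K'$ is bounded and that $h=O(n^{-1/5})$. It gives the leading bias and variance at $x=ch$ as

$$\frac{h^2}2\Big\{\mu_2f''(0)+\gamma_c\frac{f'(0)^2}{f(0)}\Big\},\qquad
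\frac{f(0)}{nh}\Big\{\int K^2+2\int_c^1K(t)K(2c-t)\,dt\Big\},\tag{1.3}$$

where $\gamma_c$ depends on the kernel and the transformation. At the endpoint this variance is twice the one in (1.2).

We improve that theorem in two respects, under weaker conditions on $f$ and $K$. First, both additional terms in (1.3) disappear; for the bias we require $nh^3\to\infty$. The estimator remains non-negative and still equals (1.1) for $x\ge h$. Second, the conclusion extends from two moments of one statistic to the joint law of all the points near the endpoint. Every procedure based on those points then has its interior limit distribution. To our knowledge, no earlier boundary correction has this property. It cannot be obtained by making a pilot error negligible, so we use a rejection step which takes out of the pseudo-data exactly as much variability as the pilot puts in.

We then ask how accurately the entire sample can be extended, uniformly over a Hölder class. For Poisson samples and a flat boundary near which the density is bounded away from zero, we obtain matching upper and lower bounds. In one dimension, with smoothness above $1/2$, the best error attainable by transforming the data has the order of the square of the best error attainable by adding pseudo-data.

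The criterion is the deficiency of Le Cam (1964). The closest work in that direction concerns the value of additional observations (Le Cam, 1974) and sample amplification (Axelrod et al., 2020, 2024). There the new points come from the observed distribution, whereas ours lie where nothing is observed. The Gaussian prototype of our variance matching is the comparison of linear normal experiments by Hansen and Torgersen (1974). One of our lower bounds adapts the voting argument of Axelrod et al. (2024).

Section 2 presents the construction and the results. Section 3 compares constants, Section 4 records the limitations, and the proofs are in the Appendix.

## 2 Methodology and Main Results

### 2.1 Preliminaries

The kernel $K$ is any bounded symmetric density supported on $[-1,1]$. Samples are treated as unordered sets of points. We write $\mathrm{TV}$ for the total variation distance between laws, with values in $[0,1]$.

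We first explain why the pilot error must be taken into account.

**Proposition 2.1.** *There is no sequence of estimators $\hat d_n$ such that $n^{1/5}(\hat d_n-d)\to0$ in probability for every density $f$ with $f(0)>0$ and $f''$ continuous near zero.*

Lemma A.1 of Karunamuni and Alberts (2005) asserts a bound that would imply this convergence. That lemma therefore cannot hold under its stated assumptions, whichever pilot is used. We take (1.3) only as a benchmark and do not rely on its proof. Proposition 2.1 is in the spirit of the limits on superefficiency in Brown et al. (1997). See also Pinkse and Schurter (2023) on the estimation of $d$.

Fix an integer $k\ge0$ and a number $M\ge2$. Choose $A>M$ such that

$$\int_{-1}^0u^2<\int_M^Au^2\quad\text{for every non-zero polynomial }u\text{ of degree at most }k.\tag{2.1}$$

Every sufficiently large $A$ has this property.

We allow $f$ to depend on $n$, which makes the results uniform. The letter $f$ also denotes a non-negative continuation of the density to $[-h,0)$.

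**Condition (C).** We have $h\to0$ and $nh\to\infty$. There are a constant $a>0$ and polynomials $P_n$ of degree at most $k$ such that

$$\sup_{[-h,Ah]}|f-a|\to0,\qquad \Delta_n:=\sup_{[-h,Ah]}|f-P_n|=o\{(nh)^{-1/2}\}.$$

For example, let $f$ be fixed, with $f(y)=P(y)+o(y^\beta)$ as $y\downarrow0$, where $\beta>0$, $\deg P\le k$ and $P(0)>0$. Continue $f$ by $P$. Then (C) holds whenever $h=O(n^{-1/(2\beta+1)})$ and $nh\to\infty$.

### 2.2 Construction of the Pseudo-Data

Put $N=nh$. Diagonalizing the two quadratic forms in (2.1) gives a basis $e=(e_0,\dots,e_k)$ of the polynomials of degree at most $k$, and numbers $0<\lambda_l<1$, such that

$$\int_{-1}^0e_le_j=\delta_{lj},\qquad\int_M^Ae_le_j=\delta_{lj}/\lambda_l.\tag{2.2}$$

We estimate $t\mapsto f(ht)$ from the observations in $(Mh,Ah]$ by

$$\hat p=\sum_{l=0}^k\hat\alpha_le_l,\qquad
\hat\alpha_l=\frac{\lambda_l}N\sum_{i=1}^ne_l(X_i/h)\,1\{Mh<X_i\le Ah\}.\tag{2.3}$$

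Let $\hat a=\int_{-1}^0\hat p$. If $\hat p$ is not positive throughout $[-1,0]$, take $\Xi$ to be empty. Otherwise generate $\Xi$ in two steps.

1. Draw a Poisson process $\Xi$ on $[-1,0)$ with intensity $N\hat p$, and compute
$$S_l=(N\hat a)^{-1/2}\Big\{\sum_{\xi\in\Xi}e_l(\xi)-N\hat\alpha_l\Big\},\qquad 0\le l\le k.$$

2. Accept $\Xi$ with probability
$$W(S)=\exp\Big\{-\frac12\sum_{l=0}^k\frac{\lambda_l}{1-\lambda_l}S_l^2\Big\}.\tag{2.4}$$
If it is rejected, return to step 1.

The pseudo-data are the points $h\xi$, $\xi\in\Xi$. By Lemma A.1 below, the expected number of draws is bounded.

The choice (2.4) has a simple explanation. In standardized units, the pilot contributes variance $\lambda_l$ in the direction $e_l$. Rejection lowers the variance of the simulated points in that direction from $1$ to $1-\lambda_l$. The total is $1$, as it is for real data.

### 2.3 The Proposed Density Estimator

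The *augmented sample* consists of the observations and the pseudo-data. Our estimator is

$$\hat f_n(x)=\frac1{nh}\Big\{\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)+\sum_{\xi\in\Xi}K\Big(\frac{x-h\xi}h\Big)\Big\},\qquad x\ge0.\tag{2.5}$$

It is non-negative and coincides with (1.1) on $[h,\infty)$. Our main result is as follows.

**Theorem 2.1.** *Let $A$ satisfy* (2.1).

(i) *Assume* (C). *Let $Y_1,\dots,Y_n$ be a random sample from any density on the real line that agrees with $f$ on $[-h,Mh]$. Restrict both this sample and the augmented sample to $[-h,Mh]$. Then the total variation distance between their laws tends to zero.*

(ii) *Assume* (C). *Uniformly in $0\le x\le h$,*

$$\mathrm E\hat f_n(x)=\int K(t)f(x-ht)\,dt+O\Big(\Delta_n+\frac1{nh}\Big),\qquad
\operatorname{Var}\hat f_n(x)=\frac{a+o(1)}{nh}\int K^2.$$

(iii) *In particular, let $k=2$ and let $f$ be a fixed density with $f(0)>0$ and*
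$$f(y)=f(0)+f'(0)y+\tfrac12f''(0)y^2+o(y^2)\quad\text{as }y\downarrow0,$$
*continued to the left by this quadratic. If $h=O(n^{-1/5})$ and $nh\to\infty$, then the conclusion of* (i) *holds and, uniformly in $0\le x\le h$,*

$$\mathrm E\hat f_n(x)-f(x)=\frac{h^2}2\mu_2f''(0)+o(h^2)+O\Big(\frac1{nh}\Big),\tag{2.6}$$

$$\operatorname{Var}\hat f_n(x)=\frac{f(0)}{nh}\int K^2+o\Big(\frac1{nh}\Big).\tag{2.7}$$

*The last term of* (2.6) *is $o(h^2)$ when $nh^3\to\infty$, and so in particular when $h\asymp n^{-1/5}$.*

**Remark.** The pseudo-data do not depend on $K$, and applying a measurable map cannot increase total variation. Part (i) therefore covers, jointly, all statistics computed from the points in $[-h,Mh]$. Examples are the curve $\{\hat f_n(x):0\le x\le(M-1)h\}$, its supremum, its number of modes, and kernel estimates of derivatives. If a non-randomized estimator is wanted, $\mathrm E\{\hat f_n(x)\mid X_1,\dots,X_n\}$ is non-negative, has the same bias and has no larger variance.

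Apart from the case of equality, condition (2.1) is necessary for every method.

**Proposition 2.2.** *Let $A>M$ be arbitrary, and let $h\to0$ and $nh\to\infty$. Suppose that a randomized procedure uses only the observations in $[0,Ah]$, which it may move or delete. If its output has the property in Theorem 2.1(i) for every sequence of densities satisfying* (C), *then $\int_{-1}^0u^2\le\int_M^Au^2$ for all polynomials $u$ of degree at most $k$.*

### 2.4 Extending the Whole Sample

The pseudo-data above remain correlated with the observations in $(Mh,Ah]$. We now require the entire output to resemble a sample from the continued density. Here it matters whether the original observations stay in place, as in Cowling and Hall (1996) and Zhang et al. (1999), or may be transformed, as in Karunamuni and Alberts (2005).

We work in dimension $m\ge1$, with points $(z,y)\in[0,1]^{m-1}\times[-1,\infty)$. Fix $\beta>0$, $L>0$ and $B>2$. Let $\mathcal F$ consist of the non-negative functions $f$ that integrate to one over $\{y\ge0\}$ and satisfy two conditions on $\{|y|\le1\}$:

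- $1/B\le f\le B$;
- the partial derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

Let $\mathbb P_{f,w}$ be the law of a Poisson process with intensity $nf$ on $\{y\ge-w\}$. We observe a draw from $\mathbb P_{f,0}$, that is, a random sample whose size is Poisson with mean $n$. A *scheme* $T$ is a randomized map from samples to samples, and $T\mathbb P_{f,0}$ is the law of its output. Define

$$\delta(n,w)=\inf_T\sup_{f\in\mathcal F}\mathrm{TV}(T\mathbb P_{f,0},\mathbb P_{f,w}).$$

Let $\delta^+(n,w)$ be the same infimum over the schemes that keep all observations unchanged and only add points in $\{-w\le y<0\}$.

**Theorem 2.2.** *For $n\ge2$ and $1/n\le w\le1$,*

$$\delta^+(n,w)\asymp\min\big\{1,\;w^{1/2}n^{m/(4\beta+2m)}\big\},\tag{2.8}$$

$$\delta(n,w)\asymp\begin{cases}\min\big\{1,\;w\,n^{(m+1)/(4\beta+2m)}\big\},&\beta>1/2,\\[2pt]
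\min\big\{1,\;(nw^{2\beta+1})^{1/2}\big\},&\beta<1/2.\end{cases}\tag{2.9}$$

*The implied constants depend only on $m,\beta,L$ and $B$.*

For $m=1$ and $\beta>1/2$ this gives $\delta\asymp(\delta^+)^2$. For $m\ge2$, transforming the data also widens the strip that can be filled. When $m=\beta=2$, for instance, pseudo-data achieve vanishing error exactly when $w=o(n^{-1/3})$, and general schemes do so exactly when $w=o(n^{-1/4})$.

The scheme attaining (2.9) cuts the region next to the boundary into layers of doubling thickness. Each layer passes a fraction of its points to its outer neighbour, and only the deepest layer receives simulated points.

## 3 Discussion

Table 1 gives the leading terms at $x=0$ for the Epanechnikov kernel and $h\asymp n^{-1/5}$. The endpoint kernel is $12(1+t)(t+\frac12)$ on $[-1,0]$ with bandwidth $2h$, as in the comparisons of Karunamuni and Alberts (2005).

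**Table 1.** Leading terms at the endpoint.

| Method | Bias divided by $h^2$ | Variance times $nh/f(0)$ |
|---|---|---|
| Endpoint kernel | $-0.2f''(0)$ | 2.4 |
| Expansions (1.3) | $0.1f''(0)+\frac12\gamma_0f'(0)^2/f(0)$ | 1.2 |
| Estimator (2.5) | $0.1f''(0)$ | 0.6 |
| Estimator (1.1) with no boundary | $0.1f''(0)$ | 0.6 |

For a fixed density, these two constants can also be reduced by a wide boundary kernel of higher order. We therefore make no claim that (2.5) minimizes mean squared error. Its distinguishing property is Theorem 2.1(i), which reproduces the whole local distribution.

The price is a long pilot interval. For $k=M=2$ one may take $A=26$. Indeed, expansion in Legendre polynomials on $[2,26]$ gives, for every quadratic $u$,

$$\max_{[-1,0]}u^2\le\frac{1+3(5/4)^2+5(59/32)^2}{24}\int_2^{26}u^2\le0.95\int_2^{26}u^2.$$

Proposition 2.2 shows that a requirement of this kind belongs to the problem and not to our construction.

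## 4 Final Remarks

Under the smoothness and positivity assumptions used for generalized reflection, the interior distribution theory can be recovered at the endpoint. The result is asymptotic, and the size of $A$ suggests that large samples may be needed. We have not studied finite-sample performance. Theorem 2.2 is proved for a Poisson sample size and one flat face of the support. At $\beta=1/2$, our upper and lower bounds for $\delta$ differ by a factor of order at most $(\log n)^{1/2}$, and we leave the exact order open.

## A Appendix

Write $\Pi(\mu)$ for the law of a Poisson process with intensity $\mu$. We use three standard facts; see Reiss (1993).

- Independent thinning, displacement and superposition preserve the Poisson property.
- The points of a random sample that fall in a set of probability $\pi$ are within total variation distance $\pi$ of the Poisson process with the same mean measure. This follows from the binomial bound of Barbour and Hall (1984).
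- The Hellinger affinity of $\Pi(\mu)$ and $\Pi(\mu')$ is $\exp\{-\frac12\int(\sqrt\mu-\sqrt{\mu'})^2\}$.

The last fact implies

$$\mathrm{TV}\{\Pi(\mu),\Pi(\mu')\}^2\le\int(\sqrt\mu-\sqrt{\mu'})^2\le\int\frac{(\mu-\mu')^2}{\mu}.\tag{A.1}$$

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to constants that depend only on the fixed parameters.

**Proof of Proposition 2.1.**

Suppose that such estimators exist, and put $h=n^{-1/5}$. The densities supported on $[0,1]$ that are $C^2$ and at least $1/2$ there form a complete metric space under the $C^2[0,1]$ norm. This space is the union of the sets

$$\mathcal D_j=\big\{f:\ \mathrm P_f(|\hat d_n-d(f)|>h)\le1/4\text{ for all }n\ge j\big\}.$$

Each $\mathcal D_j$ is closed, because the probability in its definition is lower semicontinuous in $f$. By Baire's theorem some $\mathcal D_j$ contains a ball. After mixing with the uniform density and shrinking the ball, we may assume that its centre $f_0$ satisfies $\min_{[0,1]}f_0>1/2$.

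Take a smooth function $\psi$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies $\psi(0)=0$, $\psi'(0)=1$ and $\int\psi=0$. Put

$$g_n(y)=f_0(y)+3f_0(0)Rh^2\psi\{y/(Rh)\}.$$

Then $d(g_n)=d(f_0)+3h$ and $\|g_n-f_0\|_{C^2}=O(1/R)+o(1)$. Fix $R$ so large that $g_n$ eventually lies in the ball.

The likelihood ratio of $n$ observations from $g_n$ to $n$ observations from $f_0$ has second moment at most $\exp\{O(nR^3h^5)\}=O(1)$. By the Cauchy–Schwarz inequality, the event $|\hat d_n-d(f_0)|>h$ has vanishing probability under $g_n$, since it has under $f_0$. Hence $|\hat d_n-d(g_n)|\ge2h$ with $g_n$-probability tending to one. This contradicts $g_n\in\mathcal D_j$. ∎

The proof of Theorem 2.1 uses the following description of the rejection step.

**Lemma A.1.** *Fix a value of $\hat p$ that is positive on $[-1,0]$. For a bounded function $\kappa$ put $\kappa_l=\int_{-1}^0\kappa e_l$ and*

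$$\varepsilon=(N\hat a)^{-1/2},\qquad V=\varepsilon\Big\{\sum_{\xi\in\Xi}\kappa(\xi)-N\int_{-1}^0\kappa\hat p\Big\}.$$

*Let $\mathrm E$ refer to one draw in step 1, and $\mathrm E_*$ to the accepted draw. The following statements hold uniformly over $\kappa$ with a given bound.*

(a) $\mathrm EW(S)\gtrsim1$, $\ \mathrm E_*V^2\lesssim1$ *and* $|\mathrm E_*V|\lesssim\varepsilon$.

(b) *If $\varepsilon\to0$ and $\hat p/\hat a\to1$ uniformly on $[-1,0]$, then*

$$\mathrm EW(S)\to\prod_l(1-\lambda_l)^{1/2},\qquad \mathrm E_*V^2=\int_{-1}^0\kappa^2-\sum_l\lambda_l\kappa_l^2+o(1).$$

*Proof.* All integrals are over $[-1,0]$. The polynomial $\rho=\hat p/\hat a$ is positive and has integral one, so it is bounded by a constant depending only on $k$. Hence $\mathrm ES_l^2$ and $\mathrm EV^2$ are bounded. Jensen's inequality gives $\mathrm EW\gtrsim1$. Since $\mathrm E_*V^j=\mathrm E(V^jW)/\mathrm EW$ and $W\le1$, we also get $\mathrm E_*V^2\lesssim1$.

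Let $G$ have independent $N(0,\lambda_l/(1-\lambda_l))$ coordinates, so that $W(s)=\mathrm E_G\exp(iG\cdot s)$. For fixed $G$ put $u=G\cdot e$ and

$$\Psi=\varepsilon^{-2}\int\{\exp(i\varepsilon u)-1-i\varepsilon u\}\rho,\qquad
\Gamma=\varepsilon^{-1}\int\kappa\{\exp(i\varepsilon u)-1\}\rho.$$

The characteristic functional of the Poisson process, and its first two derivatives in the direction $\kappa$, give

$$\begin{aligned}
\mathrm E\exp(iG\cdot S)&=\exp\Psi,\\
\mathrm E\{V\exp(iG\cdot S)\}&=\Gamma\exp\Psi,\\
\mathrm E\{V^2\exp(iG\cdot S)\}&=\Big\{\Gamma^2+\int\kappa^2\exp(i\varepsilon u)\rho\Big\}\exp\Psi.
\end{aligned}\tag{A.2}$$

We have $\operatorname{Re}\Psi\le0$. By Taylor's formula, for every $\varepsilon>0$,

$$\Big|\Psi+\frac12\int u^2\rho\Big|\lesssim\varepsilon|G|^3,\qquad\Big|\Gamma-i\int\kappa u\rho\Big|\lesssim\varepsilon|G|^2.$$

Thus $\Gamma\exp\Psi$ differs from $i\exp(-\frac12\int u^2\rho)\int\kappa u\rho$ by $O\{\varepsilon(1+|G|^4)\}$. This leading term is odd in $G$. Averaging over $G$ gives $|\mathrm E(VW)|\lesssim\varepsilon$, which completes (a).

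Under the assumptions of (b), the first and third lines of (A.2) equal, up to $o(1)$,

$$\exp(-|G|^2/2)\qquad\text{and}\qquad\Big\{\int\kappa^2-\Big(\sum_l\kappa_lG_l\Big)^2\Big\}\exp(-|G|^2/2).$$

The errors are uniform in $\kappa$ and dominated by a polynomial in $|G|$, so we may average over $G$. The first expression has mean $\prod_l(1-\lambda_l)^{1/2}$. Weighting the law of $G$ by that expression and normalizing makes the coordinates independent $N(0,\lambda_l)$. This proves (b). ∎

**Proof of Theorem 2.1.**

Put $f_h(t)=f(ht)$, $q(t)=P_n(ht)=\sum_l\alpha_le_l(t)$ and $D=\operatorname{diag}(\lambda_l)$. By (2.2) and (C),

$$\mathrm E\hat\alpha=\alpha+O(\Delta_n),\qquad\operatorname{Cov}\hat\alpha=\frac aN\{D+o(1)\},\qquad\mathrm E|\hat\alpha-\alpha|^4=O(N^{-2}).\tag{A.3}$$

These relations also hold if the data are replaced by a Poisson process of intensity $nf$. The summands in (2.3) are $O(1/N)$ and $\Delta_n=o(N^{-1/2})$. In either model, therefore, $Z=(N/a)^{1/2}(\hat\alpha-\alpha)$ converges in law to $N(0,D)$.

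*Part (i).* At a cost $O(h)$ in total variation, replace the $X_i$ in $[0,Ah]$ and the $Y_i$ in $[-h,Mh]$ by Poisson processes of intensity $nf$. The pseudo-data are then independent of the observations in $[0,Mh]$. It suffices to show that the unconditional law $Q$ of $\Xi$ satisfies $\mathrm{TV}\{Q,\Pi(Nf_h)\}\to0$, where intensities are restricted to $[-1,0)$. By (A.1) and $N\Delta_n^2\to0$, we may replace $\Pi(Nf_h)$ by $\Pi_0=\Pi(Nq)$.

Under $\Pi_0$,

$$U=(Na)^{-1/2}\Big\{\sum_{\xi\in\Xi}e(\xi)-N\alpha\Big\}$$

converges in law to $N(0,I)$. When $Z=z$, the pilot is $p_z=q+(a/N)^{1/2}z\cdot e$. For $z$ in a fixed compact set, $p_z\to a$ uniformly, so $p_z$ is eventually positive. With $v_z=(a/N)^{1/2}z\cdot e/q$ we have

$$\log\frac{d\Pi(Np_z)}{d\Pi_0}=\sum_{\xi\in\Xi}\log\{1+v_z(\xi)\}-N\int_{-1}^0qv_z=z\cdot U-\frac{|z|^2}2+o_P(1),\tag{A.4}$$

uniformly on that compact set. To see this, expand the logarithm. The centred linear term is $z\cdot\{U+o_P(1)\}$, because $q\to a$ uniformly. In the quadratic term, $(a/N)\sum_\xi e(\xi)e(\xi)^{\mathsf T}/q(\xi)^2\to I$ in probability. The remainder is $O(N^{-3/2}\#\Xi)=o_P(1)$.

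Let $Q_z$ be the law of the accepted draw given $Z=z$. Its density with respect to $\Pi(Np_z)$ is $W(S)/\mathrm EW(S)$, and $S=(a/\hat a)^{1/2}(U-z)$. Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. By (A.4) and Lemma A.1(b),

$$\frac{dQ_z}{d\Pi_0}=\frac{\phi_{I-D}(U-z)}{\phi_I(U)}+o_P(1),\tag{A.5}$$

again uniformly for $z$ in compact sets.

Take continuous, compactly supported functions $\chi_R\ge0$ that increase to $1$ as $R\to\infty$, and put

$$H_R(u)=\int\chi_R(z)\frac{\phi_{I-D}(u-z)}{\phi_I(u)}\phi_D(z)\,dz.$$

The corresponding integral against the law of $Z$ converges to $H_R(u)$. The convergence is uniform for $u$ in compact sets, by equicontinuity. Since $U$ is tight, (A.5) yields

$$\frac{dQ}{d\Pi_0}\ge\int\chi_R(z)\frac{dQ_z}{d\Pi_0}\,\mathrm P(Z\in dz)=H_R(U)+o_P(1).$$

Now $\phi_{I-D}*\phi_D=\phi_I$, so $H_R$ increases pointwise to $1$. Consequently

$$\limsup_n\mathrm{TV}(Q,\Pi_0)=\limsup_n\mathrm E_{\Pi_0}\Big(1-\frac{dQ}{d\Pi_0}\Big)_+\le\int(1-H_R)\phi_I.$$

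The right side tends to zero as $R\to\infty$. This proves (i).

*Part (ii).* Return to the sample of fixed size. Let $x=ch$ and $\kappa(t)=K(c-t)$, which vanishes outside $[-1,2]$. Let $\Omega$ be the event that $\hat p>0$ on $[-1,0]$. Then

$$\hat f_n(x)=F_1+F_2+F_3-F_21_{\Omega^c},$$

where

$$F_1=\frac1N\sum_i\kappa(X_i/h),\qquad F_2=\sum_l\kappa_l\hat\alpha_l,\qquad F_3=(\hat a/N)^{1/2}V\,1_\Omega.$$

Put $\zeta=\max_{[-1,0]}|\hat p-q|$. For large $n$ we have $\zeta\ge a/2$ on $\Omega^c$, so $|F_2|1_{\Omega^c}\lesssim\zeta^2$. By (A.3), this term has $L^2$ norm $O(1/N)$. Lemma A.1(a) gives

$$|\mathrm E(F_3\mid X_1,\dots,X_n)|\lesssim1/N.\tag{A.6}$$

Also $\mathrm EF_1=\int_0^2\kappa f_h$ and $\mathrm EF_2=\int_{-1}^0\kappa f_h+O(\Delta_n)$. Adding these terms proves the formula for the mean.

Direct calculation and (A.3) give

$$N\operatorname{Var}F_1=a\int_0^2\kappa^2+o(1),\qquad N\operatorname{Var}F_2=a\sum_l\lambda_l\kappa_l^2+o(1).$$

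The summands of $F_1$ and $F_2$ have disjoint supports, so $\operatorname{Cov}(F_1,F_2)=O(1/n)=o(1/N)$. By (A.6), $\operatorname{Cov}(F_1+F_2,F_3)=O(N^{-3/2})$.

Finally, $N\,\mathrm E(F_3^2\mid X_1,\dots,X_n)=\hat a\,1_\Omega\,\mathrm E_*V^2$. By Lemma A.1(a) this is at most a constant times $|\hat a|$, and hence is uniformly integrable. Since $\hat p\to a$ uniformly in probability, Lemma A.1(b) and (A.6) give

$$N\operatorname{Var}F_3=a\Big\{\int_{-1}^0\kappa^2-\sum_l\lambda_l\kappa_l^2\Big\}+o(1).$$

The terms containing $\lambda_l$ cancel in the sum, leaving $a\int K^2+o(1)$. All the estimates are uniform in $c$.

*Part (iii).* Take $P_n$ to be the stated quadratic. Then $\Delta_n=o(h^2)$ and $h^2=O(N^{-1/2})$, so (C) holds with $a=f(0)$. Moreover,

$$\int K(t)P_n(x-ht)\,dt=P_n(x)+\tfrac12h^2\mu_2f''(0).$$

Formulas (2.6) and (2.7) now follow from (ii). ∎

**Proof of Proposition 2.2.**

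Consider two sequences of continued densities, equal on $[-h,Ah]$ to $1$ and to $1+N^{-1/2}u(y/h)$ respectively. Both satisfy (C). Hellinger affinity is uniformly continuous with respect to total variation, so we may compute its limits by Poisson approximation. The affinity of the two input laws tends to $\exp(-\frac18\int_0^Au^2)$. By hypothesis, the affinity of the two output laws on $[-h,Mh]$ tends to $\exp(-\frac18\int_{-1}^Mu^2)$. A randomized map cannot decrease affinity. Hence $\int_{-1}^Mu^2\le\int_0^Au^2$, which is the assertion. ∎

**Proof of Theorem 2.2.**

Put $b=1/\lceil n^{1/(2\beta+m)}\rceil$, so that $b\le1/2$ and $nb^{2\beta+m}\asymp1$. Divide $[0,1]^{m-1}$ into $\nu=b^{-(m-1)}$ cubical cells of side $b$. When $m=1$ there is a single cell.

Both $\delta$ and $\delta^+$ are non-decreasing in $w$, since an output can be restricted to a narrower strip. All the claimed rates are of order one when $w\gtrsim b$. It is therefore enough to treat $1/(2n)\le w\le b$.

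*Step 1: the pilot.* For a cell $C$, let $\hat p_C$ be the orthogonal series estimator of $f$ on $C\times[b,2b]$, using the polynomials of degree at most $\lceil\beta\rceil-1$. Regard it as a polynomial on the box $C\times[-b,2b]$. Let $q_C$ be the Taylor polynomial of $f$ of the same degree at a point of this box. Taylor's theorem and the equivalence of norms on polynomials give

$$\sup|f-q_C|\lesssim b^\beta,\qquad\mathrm E\sup|\hat p_C-q_C|^2\lesssim b^{2\beta}+(nb^m)^{-1}\lesssim b^{2\beta},$$

with suprema taken over the box.

On the box, set $\tilde f=\hat p_C$ if all values of $\hat p_C$ there lie in $[1/(2B),2B]$, and set $\tilde f=1$ otherwise. In the second case $\sup|\hat p_C-f|\ge1/(2B)$, so the replacement increases the error by at most a constant factor. Thus

$$\zeta_C:=b^\beta+\sup|\tilde f-f|\quad\text{satisfies}\quad\mathrm E\zeta_C^2\lesssim b^{2\beta}.\tag{A.7}$$

*Step 2: the upper bound in (2.8).* Add a Poisson process of intensity $n\tilde f$ in the strip $\{-w\le y<0\}$. Condition on the observations and apply (A.1) and (A.7). The error is at most a constant times $(nwb^{2\beta})^{1/2}\asymp(wb^{-m})^{1/2}$, as required.

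*Step 3: the upper bound in (2.9).* We may assume that $4B^2w\le b$. Put $I_0=[-w,0)$ and $r_0=w$. Starting at zero, lay down consecutive intervals $I_1,\dots,I_J$ of lengths $r_j=2^{j+1}B^2w$, as many as fit in $[0,b)$. Then $r_J\asymp b$. Define

$$A_j(z)=\int_{I_j}\tilde f(z,y)\,dy.$$

The bounds on $\tilde f$ give $A_j\asymp r_j$ and $A_0\le A_j$.

The scheme treats the original observations independently. An observation $(z,y)$ with $y\in I_j$, $j\ge1$, is selected with probability $A_0(z)/A_j(z)$. If it is selected, its last coordinate is redrawn from the density $\tilde f(z,\cdot)/A_{j-1}(z)$ on $I_{j-1}$. We also add a Poisson process of intensity $nA_0\tilde f/A_J$ on $\{y\in I_J\}$. Nothing else is changed.

Condition on the observations with $y\ge b$, which determine $\tilde f$. The output in $\{-w\le y<b\}$ is then a Poisson process, with intensity $nf^*$ say. Put $\rho=f/\tilde f$, and let

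$$\bar\rho_j(z)=\frac1{A_j(z)}\int_{I_j}f(z,y)\,dy\quad(1\le j\le J),\qquad\bar\rho_{J+1}=1.$$

Subtracting the departing intensity and adding the arriving intensity gives

$$f^*-f=\frac{A_0}{A_j}\,\tilde f\,(\bar\rho_{j+1}-\rho)\quad\text{on }\{y\in I_j\},\qquad0\le j\le J.\tag{A.8}$$

Elsewhere $f^*=f$.

Put $\gamma=\min(\beta,1)$ and fix $z\in C$. Over a subinterval of $[-b,b]$ of length $r$, the oscillation of $f-q_C$ is $\lesssim b^\beta(r/b)^\gamma$. By Markov's inequality for polynomials, $|\partial_y(q_C-\tilde f)|\lesssim\zeta_C/b$ and $|\partial_y(1/\tilde f)|\lesssim1/b$. The oscillation of $\rho-1=(f-\tilde f)/\tilde f$ over that subinterval is therefore $\lesssim\zeta_C(r/b)^\gamma$.

For $j<J$, the number $\bar\rho_{j+1}$ is a weighted average of $\rho$ over $I_{j+1}$. Hence

$$|\bar\rho_{j+1}-\rho|\lesssim\zeta_C(r_j/b)^\gamma\quad\text{on }I_j.$$

The same bound holds for $j=J$, because $|1-\rho|\lesssim\zeta_C$ and $r_J\asymp b$. By (A.1), (A.7) and (A.8), the squared error of the scheme is at most

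$$n\,\mathrm E\int\frac{(f^*-f)^2}f\lesssim nw^2b^{2\beta-2\gamma}\sum_{j=0}^Jr_j^{2\gamma-1}.$$

The sum is geometric. The bound has order $nw^2b^{2\beta-1}\asymp w^2b^{-(m+1)}$ if $\beta>1/2$, and order $nw^{2\beta+1}$ if $\beta<1/2$.

*Step 4: two elementary bounds.* Let $\lambda\gtrsim1$ and $s=\lfloor\lambda\rfloor$. The derivative of $\mathrm P\{\mathrm{Poi}(u)>s\}$ in $u$ is $\mathrm P\{\mathrm{Poi}(u)=s\}$. By Stirling's formula this is $\gtrsim\lambda^{-1/2}$ for $\lambda\le u\le\lambda+\sqrt\lambda$. Therefore, for $\epsilon>0$,

$$\mathrm{TV}\{\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda+\epsilon\lambda)\}\gtrsim\min(1,\epsilon\sqrt\lambda).\tag{A.9}$$

Next let $1/2\le p\le23/24$ and $s=\lceil\nu p\rceil$. The derivative of $\mathrm P\{\mathrm{Bin}(\nu,u)\ge s\}$ is $\nu\mathrm P\{\mathrm{Bin}(\nu-1,u)=s-1\}$. This is $\gtrsim\sqrt\nu$ for $p\le u\le p+1/(48\sqrt\nu)$. Thus, for $p'\ge p$,

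$$\mathrm P\{\mathrm{Bin}(\nu,p')\ge s\}-\mathrm P\{\mathrm{Bin}(\nu,p)\ge s\}\gtrsim\min\{1,\sqrt\nu\,(p'-p)\}.\tag{A.10}$$

*Step 5: a family of alternatives.* Let $f_0=\frac12\,1\{y\le2\}$. Choose a smooth function $\psi$ with compact support in $(0,1)^{m-1}\times(-2,1)$, such that $\int_{y\ge0}\psi=0$ and $\psi=1$ on $[\frac14,\frac34]^{m-1}\times[-1,0]$. Let $\psi_C$ be its dilation by $b$, translated to the cell $C$. For a sufficiently small fixed $\eta>0$, all the functions

$$f_\theta=f_0\Big\{1+\eta b^\beta\sum_C\theta_C\psi_C\Big\},\qquad\theta\in\{0,1\}^\nu,$$

belong to $\mathcal F$. The data above different cells are independent.

For one cell, let $\Lambda$ be the likelihood ratio of $\theta_C=1$ to $\theta_C=0$ based on the observed points. Let $\Lambda'$ be the corresponding ratio based on the unobserved points in the strip. Under $\theta_C=0$ these ratios are independent and have mean one. Moreover $\mathrm E_0\Lambda^2=\exp\{O(\eta^2)\}\le9/8$ for small $\eta$. Chebyshev's inequality and the affinity formula give

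$$\mathrm P_0\big(\tfrac12\le\Lambda\le\tfrac32\big)\ge\tfrac12,\qquad
\mathrm E_0(\sqrt{\Lambda'}-1)^2\gtrsim nwb^{2\beta+m-1}\asymp w/b.\tag{A.11}$$

*Step 6: the lower bound in (2.8).* Give $\theta$ the uniform prior. Consider a scheme that only adds points. Let $Q_X$ be the law of the added points given the observed sample $X$, and let $\Pi_\theta$ be the true law of the points in the strip. The error of the scheme at $f_\theta$ equals $\mathrm E_\theta\mathrm{TV}(Q_X,\Pi_\theta)$.

Let $\theta'$ be a draw from the posterior, independent of $\theta$ given $X$. The pairs $(X,\theta)$ and $(X,\theta')$ have the same law. The triangle inequality therefore gives

$$2\delta^+\ge\mathrm E\,\mathrm{TV}(\Pi_\theta,\Pi_{\theta'}).$$

By (A.11),

$$\mathrm P(\theta_C=1,\ \theta'_C=0)=\mathrm E\frac{\Lambda}{(1+\Lambda)^2}\ge\frac1{18}.$$

With probability at least $1/36$, at least $\nu/36$ cells thus have $\theta_C=1$ and $\theta'_C=0$. On this event, count the strip points above those cells whose $z$-coordinate lies in the central cube of side $b/2$. The count is Poisson with some mean $\lambda\gtrsim nw$ under $\Pi_{\theta'}$, and with mean $\lambda(1+\eta b^\beta)$ under $\Pi_\theta$. By (A.9), $\delta^+\gtrsim\min\{1,b^\beta\sqrt{nw}\}$. This proves (2.8).

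*Step 7: the lower bound in (2.9) for $\beta>1/2$.* Put $\Phi(u)=\int_{1/4}^2(u-t)_+\,dt$. This function is convex, with $\Phi''=1$ on $(1/4,2)$. For $1/2\le u\le3/2$ and $v\ge0$,

$$\Phi(uv)-\Phi(u)-u\Phi'(u)(v-1)\gtrsim\min\{(v-1)^2,|v-1|\}\ge(\sqrt v-1)^2.$$

For all other $u\ge0$ the left side is non-negative. Substitute $(u,v)=(\Lambda,\Lambda')$ and take expectations. The linear term has mean zero, so (A.11) gives $\mathrm E_0\Phi(\Lambda\Lambda')-\mathrm E_0\Phi(\Lambda)\gtrsim w/b$. Hence, for some $t\in[1/4,2]$,

$$\mathrm E_0(\Lambda\Lambda'-t)_+-\mathrm E_0(\Lambda-t)_+\gtrsim w/b.\tag{A.12}$$

Now let the $\theta_C$ be independent with $\mathrm P(\theta_C=0)=t/(1+t)$. The Bayes rule guesses $\theta_C$ correctly with probability

$$p=\frac{\mathrm E_0\max(t,\Lambda)}{1+t}\quad\text{without the strip},\qquad
p'=\frac{\mathrm E_0\max(t,\Lambda\Lambda')}{1+t}\quad\text{with the strip}.$$

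By (A.12), $p'-p\gtrsim w/b$. Also $p\ge1/2$, and (A.11) gives $1-p=\mathrm E_0\min(t,\Lambda)/(1+t)\ge1/24$.

Given the observed sample and any independent randomization, the $\theta_C$ remain independent. In each cell, no guess has a higher conditional probability of being correct than the Bayes guess. For any procedure based on the observed sample, the number of correct guesses is therefore stochastically at most $\mathrm{Bin}(\nu,p)$.

One such procedure runs a scheme $T$ and applies the Bayes rules for the extended sample to its output. On a true extended sample, those rules make $\mathrm{Bin}(\nu,p')$ correct guesses. The maximal error of $T$ is thus at least the left side of (A.10), and

$$\delta\gtrsim\min\{1,\sqrt\nu\,w/b\}=\min\{1,wb^{-(m+1)/2}\}.$$

*Step 8: the lower bound in (2.9) for $\beta<1/2$.* Let $\varphi\ge0$ be a non-zero smooth function supported in $(-1,0)$. For small fixed $\eta$, both $f_0$ and $f_0\{1+\eta w^\beta\varphi(y/w)\}$ belong to $\mathcal F$, and they give the same law to the observations. Hence $2\delta$ is at least the total variation distance between the laws of their strip counts. By (A.9), this is $\gtrsim\min\{1,w^\beta\sqrt{nw}\}$. ∎
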